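\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\ce}{{\mathcal E}}
\newcommand{\cx}{{\mathcal X}}
\newcommand{\cy}{{\mathcal Y}}
\newcommand{\cz}{{\mathcal Z}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\Cdet}{\overline C_{\mathrm{det}}}
\newcommand{\Cran}{\overline C_{\mathrm{random}}}
\newcommand{\fl}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
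\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Failure of the Worst-Channel Formula and of the Strong Converse for Message Transmission over Arbitrarily Varying Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a basic question about jamming: If sender and receiver share randomness, can a jammer do more harm than the worst memoryless noise he is able to produce? For channels with classical inputs he cannot, and the same has been stated for message transmission over finite arbitrarily varying quantum channels (AVQCs).\\
We show that he can, by an arbitrarily large margin. For every $\eps>0$ there is a finite AVQC whose randomness-assisted message transmission capacity is at most $\eps$, although every channel in its convex hull has classical capacity at least $1/\eps$.\\
The strong converse also fails, as badly as Fano's inequality permits. For every $\lambda_0<1$ there are finite AVQCs whose capacity at average error $\lambda$ is arbitrarily close to $1/(1-\lambda)$, uniformly on $[0,\lambda_0]$, both with and without shared randomness.\\
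These results rest on a theorem about memoryless channels: For every $r$ there are $r$ channels, each of arbitrarily small classical capacity, such that any two different ones have arbitrarily large joint capacity. All channels are finite dimensional and come from a random construction. Their dimensions and the number of choices of the jammer grow with the size of the effect.
\end{abstract}

\section{Introduction}
A communication system that has to withstand an attack is usually designed for the worst case. This is especially convenient if the worst case is a single, fixed kind of noise, since the adversary can then be replaced by that noise in all calculations. We show that such a replacement is in general impossible for the transmission of messages over quantum channels.

The model is as follows. A sender and a receiver are connected by a channel which, at every use, is picked by a jammer from a finite set $\fri$. The jammer knows the protocol. He knows neither the message nor the value of any random variable that the two legal parties share. The set $\fri$ is called a finite arbitrarily varying quantum channel (AVQC) \cite{abbn}. We write $\Cran(\fri,\lambda)$ and $\Cdet(\fri,\lambda)$ for its message transmission capacities at average error $\lambda$, with and without shared randomness.

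One option of the jammer is to draw his choices independently from a fixed distribution. In this way he can produce every memoryless channel $\cn$ in the convex hull of $\fri$, so $\Cran(\fri,0)$ is at most the smallest of the classical capacities $C(\cn)$. The founding result of the subject, due to Blackwell, Breiman and Thomasian \cite{bbt}, says that for classical channels he has nothing better:
\begin{align}\label{eq:worst}
\Cran(\fri,0)=\min_{\cn\in\conv(\fri)}C(\cn).
\end{align}
We call (\ref{eq:worst}) the worst-channel formula. Ahlswede and Blinovsky \cite{ahlswede-blinovsky} extended it to channels with classical inputs and quantum outputs. In both cases it implies a strong converse, which means that $\Cran(\fri,\lambda)$ does not depend on $\lambda\in[0,1)$, see \cite{bbjn}.

Boche and N\"otzel \cite{bn} investigated continuity, finite resources and nonzero errors for AVQCs. Their Lemma 2 states the worst-channel formula for every finite AVQC, in the form
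\begin{align}\label{eq:bn}
\Cran(\fri,0)=\lim_{l\to\infty}\frac1l\min_{\cn\in\conv(\fri)}\chi(\cn^{\otimes l}),
\end{align}
with a short argument that appeals to the minimax theorem. The strong converse for every finite dimensional memoryless quantum channel has now been proven by Cheng and Tomamichel \cite{cheng-tomamichel} and by Beigi and Tomamichel \cite{beigi-tomamichel}. Together with (\ref{eq:bn}), it would determine $\Cran(\fri,\lambda)$ for all $\lambda<1$.

We prove that (\ref{eq:worst}) and (\ref{eq:bn}) are false in general. With $r$ choices for the jammer, the two sides can differ by a factor arbitrarily close to $r$. By letting $r$ grow we obtain AVQCs that are almost useless, although all the memoryless channels that the jammer can produce have large capacity. We also determine how much can be gained, in general, from tolerating an error. Fano's inequality gives $\Cran(\fri,\lambda)\leq\Cran(\fri,0)/(1-\lambda)$. For each $\lambda\in(0,1)$, our examples come arbitrarily close to this ratio.

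Capacities that depend on $\lambda$ are familiar from compound channels, where the jammer has to stay with one choice \cite{ahlswede-wolfowitz}. For classical inputs the dependence disappears once he is allowed to mix his choices. Our idea is to punish him for mixing. To each choice $s$ we attach a side channel $\cz_s$ that is almost useless, however often it is used, while any two \emph{different} side channels together carry a lot of information. A jammer who changes his mind often thereby opens a good channel for the legal parties.

Most of the work lies in the construction of these side channels, so let us describe what is known. Hastings \cite{hastings} showed that the Holevo quantity $\chi$ is not additive, and Wang \cite{wang-holevo} obtained unbounded violations. Collins and Youn \cite{collins-youn} proved nonadditivity of a regularized output entropy in an infinite dimensional model with commuting operators. Nonadditivity of the capacity $C$ itself, for two channels, is due to a recent preprint of Wang \cite{wang-capacity}, which we know through the account in \cite{schmitt}. We claim no priority for that phenomenon, and our proof does not use these results. What we need is a family of arbitrarily many channels of nearly vanishing capacity that activate one another in pairs. As in the superactivation of the quantum capacity by Smith and Yard \cite{smith-yard}, we start from two channels that are weak for different reasons. We then build such pairs on widely separated scales, in such a way that the pairs can be combined without unwanted activation.

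\section{Notation}
Hilbert spaces are complex and finite dimensional. We write $\mathcal C(\hr,\kr)$ for the set of channels (completely positive trace preserving maps) from operators on $\hr$ to operators on $\kr$, and $\cn^*$ for the adjoint of a channel $\cn$. The maximally mixed state is $\pi$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. An operator $X$ acting on the $j$-th of several systems is written $X^{(j)}$. We set $[n]:=\{1,\ldots,n\}$, and $x\lesssim y$ means that $x$ is at most a universal constant times $y$.

The probability distributions on a finite set $\bS$ form the set $\mathfrak P(\bS)$. For $\fri=\{\cn_s\}_{s\in\bS}$ and $q\in\mathfrak P(\bS)$ we put $\cn_q:=\sum_sq(s)\cn_s$. These channels make up $\conv(\fri)$. The type of $s^l\in\bS^l$ is its empirical distribution.

Logarithms are to base two, $S$ is the von Neumann entropy and $h$ the binary entropy. For a finite ensemble $\ce=\{p(x),\rho_x\}$ of input states,
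\begin{align}
\chi(\ce,\cn):=S\Big(\sum_xp(x)\cn(\rho_x)\Big)-\sum_xp(x)S(\cn(\rho_x)).
\end{align}
We set $\chi(\cn):=\max_\ce\chi(\ce,\cn)$. The classical capacity of the memoryless channel $\cn$ is $C(\cn)=\lim_l\frac1l\chi(\cn^{\otimes l})=\sup_l\frac1l\chi(\cn^{\otimes l})$ \cite{holevo,sw}.

We use Pinsker's inequality in the form $D(\rho\|\sigma)\geq\frac12\|\rho-\sigma\|_1^2$. We also use the continuity of the conditional entropy \cite[Lemma 2]{winter}: If $B$ has dimension $k$ and two states on $BR$ satisfy $\frac12\|\omega-\omega'\|_1\leq x\leq1$, then
\begin{align}\label{eq:afw}
|S(B|R)_\omega-S(B|R)_{\omega'}|\leq2x\log k+(1+x)h\Big(\frac{x}{1+x}\Big).
\end{align}

\section{Definitions}
Let $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$ be finite and put $\cn_{s^l}:=\cn_{s_1}\otimes\ldots\otimes\cn_{s_l}$. The first two definitions agree with those of \cite{bn}.
\begin{definition}[Codes]
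A deterministic code of length $l$ with $M_l$ messages consists of states $\rho_1,\ldots,\rho_{M_l}$ on $\hr^{\otimes l}$, which may be mixed, and a measurement $(D_1,\ldots,D_{M_l})$ on $\kr^{\otimes l}$. Its success probability under $s^l$ is
\begin{align}
P_l(s^l):=\frac1{M_l}\sum_{i=1}^{M_l}\tr\{D_i\cn_{s^l}(\rho_i)\}.
\end{align}
A random code is a probability measure on the deterministic codes with given $l$ and $M_l$. For a random code, $P_l(s^l)$ denotes the expectation of this quantity.
\end{definition}
\begin{definition}[Capacities]
A rate $R$ is achievable with error $\lambda\in[0,1)$ if there is a sequence of codes with
\begin{align}
\liminf_{l\to\infty}\min_{s^l\in\bS^l}P_l(s^l)\geq1-\lambda\qquad\text{and}\qquad\limsup_{l\to\infty}\frac1l\log M_l\geq R.
\end{align}
The supremum of these rates is $\Cran(\fri,\lambda)$ for random codes and $\Cdet(\fri,\lambda)$ for deterministic codes.
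\end{definition}
The remaining definitions concern memoryless channels.
\begin{definition}[Entropy deficit]
For $\cn\in\mathcal C(\hr,\kr)$ let
\begin{align}
\Delta(\cn):=\log\dim\kr-\min_\rho S(\cn(\rho)).
\end{align}
\end{definition}
Clearly $0\leq\chi(\cn)\leq\Delta(\cn)$ and $\Delta(\cn\otimes\cm)\geq\Delta(\cn)+\Delta(\cm)$.
\begin{definition}[Extendibility and port selection]
A channel $\cm\in\mathcal C(\hr,\kr)$ is $m$-extendible if there is a channel in $\mathcal C(\hr,\kr^{\otimes m})$ all of whose $m$ marginals equal $\cm$. For $\cn\in\mathcal C(\hr,\kr)$ we define $\cn^{[m]}\in\mathcal C(\hr^{\otimes m},\cc^m\otimes\kr)$ by
\begin{align}
\cn^{[m]}(\rho):=\frac1m\sum_{j=1}^m|j\rangle\langle j|\otimes\cn(\rho_j),
\end{align}
where $\rho_j$ is the marginal of $\rho$ on the $j$-th input system, called the $j$-th port.
\end{definition}
The channel $\cn^{[m]}$ is $m$-extendible: Apply $\cn$ to every port, and distribute the labelled outputs among $m$ receivers according to a uniformly random permutation. Tensor products of $m$-extendible channels are $m$-extendible, and an $m$-extendible channel is $m'$-extendible for all $m'\leq m$. Since the label $j$ is uniformly distributed, all channels $\cn,\cm$ satisfy
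\begin{align}\label{eq:ports}
\Delta(\cn^{[m]}\otimes\cm)\leq\Delta(\cn\otimes\cm).
\end{align}
\begin{definition}[Replica bound]\label{def:gamma}
Let $\Phi\in\mathcal C(\hr,\cc^k)$, let $F$ be the flip on $\cc^k\otimes\cc^k$ and put $W:=k\,(\Phi^*\otimes\Phi^*)(F)$. For $N\in\nn$ set
\begin{align}
\Gamma_N(\Phi):=\frac1N\log\|W_{01}W_{02}\cdots W_{0N}\|,
\end{align}
where $W_{0\nu}$ is $W$ acting on the factors $0$ and $\nu$ of $\hr^{\otimes(N+1)}$.
\end{definition}

\section{Main Results}\label{sec:results}
\begin{theorem}\label{thm:avqc}
Let $b,r\in\nn$ with $r\geq2$, and let $\eps>0$. There is an AVQC $\fri$ with $r$ members for which the following two statements hold.
\begin{enumerate}
\item Every $\cn\in\conv(\fri)$ satisfies $C(\cn)\geq\frac12\chi(\cn^{\otimes2})\geq b$.
\item For every $\lambda\in[0,1)$,
\begin{align}\label{eq:main}
\frac{b}{\lceil(1-\lambda)r\rceil}\leq\Cdet(\fri,\lambda)\leq\Cran(\fri,\lambda)\leq\frac{b/r+\eps}{1-\lambda}.
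\end{align}
\end{enumerate}
\end{theorem}
Two choices of the parameters deserve separate statements.
\begin{corollary}[Failure of the worst-channel formula]\label{cor:worst}
For every $\eps>0$ there is a finite AVQC $\fri$ with $\Cran(\fri,0)\leq\eps$ and $C(\cn)\geq1/\eps$ for all $\cn\in\conv(\fri)$.
\end{corollary}
\begin{corollary}[Failure of the strong converse]\label{cor:strong}
For every $\eps>0$ and $\lambda_0\in[0,1)$ there is a finite AVQC $\fri$ such that, for all $\lambda\in[0,\lambda_0]$,
\begin{align}
\frac1{1-\lambda}-\eps\leq\Cdet(\fri,\lambda)\leq\Cran(\fri,\lambda)\leq\frac1{1-\lambda}+\eps.
\end{align}
\end{corollary}
\begin{remark}\label{rem:general}
Every finite AVQC satisfies
\begin{align}
\Cran(\fri,0)&=\sup_{l}\frac1l\sup_\ce\min_{\cn\in\conv(\fri)}\chi(\ce,\cn^{\otimes l}),\label{eq:maxmin}\\
\Cran(\fri,\lambda)&\leq\Cran(\fri,0)/(1-\lambda).\label{eq:weak}
\end{align}
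This is standard (compare \cite{bbjn,bdnw}), and we recall the argument in Subsection \ref{sub:avqc}. By Corollary \ref{cor:strong}, the factor in (\ref{eq:weak}) cannot be lowered for any $\lambda$.

In Corollary \ref{cor:worst} the capacity cannot be made exactly zero. If it is zero, then (\ref{eq:maxmin}), applied with $l=1$ to an ensemble that spans all operators, shows that $\conv(\fri)$ contains a constant channel.
\end{remark}
\begin{remark}
For the AVQC of Theorem \ref{thm:avqc}, the right hand side of (\ref{eq:bn}) is at least $b$. So the optimizations in (\ref{eq:maxmin}) cannot be interchanged. The minimax theorem does not apply because $\cn\mapsto\chi(\ce,\cn^{\otimes l})$ need not be convex for $l\geq2$. In \cite{bn}, formula (\ref{eq:bn}) serves to show that $\Cran(\cdot,0)$ is continuous. That conclusion remains valid, since the estimates of Leung and Smith \cite{leung-smith} are uniform in the ensemble and hence apply to (\ref{eq:maxmin}).
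\end{remark}
Theorem \ref{thm:avqc} is derived from the following statement about memoryless channels.
\begin{theorem}[Pairwise activation]\label{thm:pairwise}
Let $r,L\in\nn$ with $r\geq2$, and let $\eps>0$. There are channels $\cz_1,\ldots,\cz_r$ such that
\begin{enumerate}
\item $\Delta(\cz_s^{\otimes l})\leq l\eps$ for all $s$ and $l$, and in particular $C(\cz_s)\leq\eps$,
\item $\chi(\cz_s\otimes\cz_{s'})\geq L$ whenever $s\neq s'$.
\end{enumerate}
\end{theorem}
Its proof has three ingredients. The first two give different reasons for a channel to remain noisy in tensor products.
\begin{lemma}[Monogamy]\label{lem:monogamy}
Let $k\geq2$ be a power of two, let $\delta>0$ and let $\Psi\in\mathcal C(\hr,\cc^k)$ satisfy $\Delta(\Psi)\leq\delta$. Let $\cm$ be any $m$-extendible channel, and call the two output systems $B$ and $R$. Then every output state $\omega$ of $\Psi\otimes\cm$ satisfies
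\begin{align}
\|\omega_{BR}-\pi\otimes\omega_R\|_1\leq\sqrt{2\delta}+5\Big(\frac{k^2\delta}{m^2}\Big)^{1/3}.
\end{align}
\end{lemma}
\begin{lemma}\label{lem:replica}
For all channels $\Phi_1,\ldots,\Phi_l$ and all $N_1,\ldots,N_l\in\nn$,
\begin{align}
\Delta(\Phi_1\otimes\ldots\otimes\Phi_l)\leq\sum_{i=1}^l\Gamma_{N_i}(\Phi_i).
\end{align}
\end{lemma}
The third ingredient is a pair of channels, one of each kind, that activate one another.
\begin{lemma}\label{lem:pair}
For every sufficiently large power of two $n$ there are channels $\Psi_n,\Phi_n$ with output space $\cc^k$, $k=n^8$, such that
\begin{enumerate}
\item $\|\Psi_n(\rho)-\pi\|_1\lesssim n^{-1/2}$ for all states $\rho$,
\item $\Gamma_N(\Phi_n)\lesssim1/k$ for $N=n^4$,
\item $\Delta(\Psi_n\otimes\Phi_n)\geq1$.
\end{enumerate}
\end{lemma}
\begin{remark}
The lemmas fit together as follows. We protect $\Psi_n$ by using only one out of $m$ ports. Its partner then has to serve all $m$ ports, and $m$ copies of $\Phi_n$ have capacity $\lesssim m/k$. So we need $m\ll k$. For small $\delta$, Lemma \ref{lem:monogamy} reaches into this range because of the \emph{square} of $m$ in its denominator.
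\end{remark}

\section{Proofs}
The results are proven in the order of Section \ref{sec:results}. Theorem \ref{thm:avqc} uses Theorem \ref{thm:pairwise}, which uses the three lemmas. The lemmas do not depend on one another.

\subsection{Punishing the jammer for mixing}\label{sub:avqc}
We first record a known coding result in the form we need.
\begin{lemma}\label{lem:codes}
Let $\fri$ be a finite AVQC, $\ce$ an ensemble on $\hr^{\otimes v}$ and $\mathfrak Q\subset\mathfrak P(\bS)$. Let $0<R<\frac1v\inf_{q\in\mathfrak Q}\chi(\ce,\cn_q^{\otimes v})$. Then for $l\in v\nn$ there are random codes with $\lceil2^{lR}\rceil$ messages for which $P_l(s^l)\to1$, uniformly over all $s^l$ whose type lies in $\mathfrak Q$.
\end{lemma}
\begin{proof}
The coding theorem for compound classical-quantum channels \cite{bbjn} applies to any set of channels with a common finite input alphabet and a common finite dimensional output. For every input distribution, and every rate below the infimum of the Holevo informations, it provides codes whose average error is exponentially small, uniformly on the set. Use the states of $\ce$ as letters. We obtain $c>0$ and, for large $l\in v\nn$, a code with error at most $2^{-cl}$ on every $\cn_q^{\otimes l}$, $q\in\mathfrak Q$.

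Following Ahlswede \cite{ahlswede-robust}, permute the $l$ channel uses at random. If $s^l$ has type $q\in\mathfrak Q$, the error under $s^l$ becomes the average of the errors over the type class of $s^l$. This class has $q^{\otimes l}$-probability at least $(l+1)^{-|\bS|}$, so the average is at most $(l+1)^{|\bS|}2^{-cl}$.
\end{proof}
In the other direction, let a deterministic code with $M$ messages have success probability $P$ on a channel $\cm$, and let $\ce$ be the uniform ensemble of its codewords. The inequalities of Fano and Holevo give
\begin{align}\label{eq:fano}
P\log M\leq\chi(\ce,\cm)+1.
\end{align}
These two facts imply (\ref{eq:maxmin}) and (\ref{eq:weak}). Indeed, Lemma \ref{lem:codes} with $\mathfrak Q=\mathfrak P(\bS)$ gives ``$\geq$'' in (\ref{eq:maxmin}). By Carath\'eodory's theorem a random code may be taken to have finite support. By (\ref{eq:fano}) and concavity of $\chi$ in the ensemble, the mixture $\ce$ of its codeword ensembles satisfies $\chi(\ce,\cn_q^{\otimes l})\geq\min_{s^l}P_l(s^l)\log M_l-1$ for all $q$. So $(1-\lambda)\Cran(\fri,\lambda)$ is at most the right hand side of (\ref{eq:maxmin}), for every $\lambda\in[0,1)$.

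\begin{proof}[Proof of Theorem \ref{thm:avqc}]
1) \emph{The AVQC.} Let $\bS=[r]$. Take channels $\cz_s\in\mathcal C(\hr_s,\kr_s)$ from Theorem \ref{thm:pairwise}, with $L=2b$ and with $\eps/r$ in place of $\eps$.

The input of the AVQC has a classical and a quantum part. The classical part is measured in a fixed basis and holds a guess $j\in[r]$ and a string $x\in\{0,1\}^b$. The quantum part consists of $r^2$ registers labelled by pairs $(s,s')\in\bS^2$, where the register $(s,s')$ is a copy of $\hr_s$. The channel $\cn_s$ acts as follows.
\begin{itemize}
\item It outputs the string $x$ if $j=s$, and a uniformly random string from $\{0,1\}^b$ otherwise.
\item It sends each of the registers $(s,1),\ldots,(s,r)$ through $\cz_s$ and discards the other registers.
\end{itemize}
The result is placed in the $s$-th summand of $\kr:=\bigoplus_s\cc^{2^b}\otimes\kr_s^{\otimes r}$.

2) \emph{The convex hull.} For $j\in[r]$ we define an ensemble $\ce_j$ for two channel uses. Both guesses equal $j$ and both strings are uniformly distributed. For each $s\neq s'$, the register $(s,s')$ of the first use and the register $(s',s)$ of the second use jointly carry an optimal ensemble for $\cz_s\otimes\cz_{s'}$. All these choices are independent, and the registers $(s,s)$ are in a fixed state.

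Under $\cn_s\otimes\cn_{s'}$ the Holevo information is the sum of the nonnegative contributions of these independent parts. Each string contributes $b$ if its guess is right. If $s\neq s'$, the two registers just mentioned pass through $\cz_s\otimes\cz_{s'}$ and contribute at least $2b$. Different pairs $(s,s')$ lead to orthogonal outputs, so
\begin{align}
\frac12\chi(\ce_j,\cn_q^{\otimes2})&=\frac12\sum_{s,s'}q(s)q(s')\chi(\ce_j,\cn_s\otimes\cn_{s'})\nonumber\\
&\geq b\Big(q(j)+1-\sum_sq(s)^2\Big)\geq b\Big(q(j)+1-\max_sq(s)\Big).\label{eq:hull}
\end{align}
Choosing for $j$ a most likely letter of $q$ proves the first statement.

3) \emph{The upper bound.} Fix a deterministic code of length $l$ with codeword ensemble $\ce$. Let $l_s$ be the expected number of positions with guess $s$, for a uniformly chosen message. Then $\sum_sl_s=l$.

The outputs of $\cn_s^{\otimes l}$ are supported on $(\cc^{2^b}\otimes\kr_s^{\otimes r})^{\otimes l}$. Condition on the message and on all measured classical inputs. The output is then the product of a classical state, which has entropy $b$ for each wrong guess, and an output of $\cz_s^{\otimes rl}$, whose entropy is within $l\eps$ of the maximum. By concavity of the entropy, $\chi(\ce,\cn_s^{\otimes l})\leq b\,l_s+l\eps$. With (\ref{eq:fano}) we get
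\begin{align}
\frac1r\sum_{s\in\bS}P_l(s,\ldots,s)\,\log M_l\leq l\Big(\frac br+\eps\Big)+1.
\end{align}
This inequality is linear in $P_l$, so it also holds for random codes. It implies the upper bound in (\ref{eq:main}).

4) \emph{The lower bound.} Let $u:=\lceil(1-\lambda)r\rceil$ and $0<R<b/u$. For $\bT\subset\bS$ with $|\bT|=u$, let $\mathfrak Q_\bT$ be the set of distributions that have a most likely letter in $\bT$. Let $\ce_\bT$ be the product of the ensembles $\ce_j$, $j\in\bT$. For $q\in\mathfrak Q_\bT$, (\ref{eq:hull}) gives
\begin{align}
\frac1{2u}\chi(\ce_\bT,\cn_q^{\otimes2u})\geq b\Big(\frac{\max_sq(s)}{u}+1-\max_sq(s)\Big)\geq\frac bu.
\end{align}
Choose $\bT$ uniformly at random and use the code of rate $R$ that Lemma \ref{lem:codes} provides for $\ce_\bT$ and $\mathfrak Q_\bT$. The type of any given $s^l$ lies in $\mathfrak Q_\bT$ with probability at least $u/r\geq1-\lambda$. So this random code has $\min_{s^l}P_l(s^l)\geq1-\lambda-o(1)$.

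We remove the shared randomness by Ahlswede's elimination technique \cite{ahlswede-elimination}. Draw $l^2$ deterministic codes independently from the random code. For fixed $s^l$, Hoeffding's inequality shows that their mean success probability falls below $P_l(s^l)-l^{-1/4}$ with probability at most $\exp(-2l^{3/2})$. For large $l$ this is less than $r^{-l}$, so there are $l^2$ codes for which it happens for no $s^l$.

The sender picks one of these codes privately and announces his choice in a prefix. In the prefix he uses independent, uniformly random guesses. Whatever the jammer does, each string then arrives with probability $1/r$ and is otherwise replaced by a random one. This is a fixed classical memoryless channel of positive capacity, so a prefix of length $\lceil\sqrt l\rceil$ conveys the choice with vanishing error. All private randomness is absorbed into mixed codewords, and the remaining lengths are reached by leaving boundedly many positions unused. Hence $\Cdet(\fri,\lambda)\geq R$.
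\end{proof}
\begin{proof}[Proof of Corollaries \ref{cor:worst} and \ref{cor:strong}]
For the first corollary, apply Theorem \ref{thm:avqc} with $b\geq1/\eps$, $r\geq2b/\eps$ and $\eps/2$ in place of $\eps$. For the second, take $b=r\geq\eps^{-1}(1-\lambda_0)^{-2}$ and $(1-\lambda_0)\eps$ in place of $\eps$, and use
\[
\frac{r}{(1-\lambda)r+1}\geq\frac1{1-\lambda}-\frac1{r(1-\lambda)^2}.\qedhere
\]
\end{proof}

\subsection{Many channels that activate one another}
\begin{proof}[Proof of Theorem \ref{thm:pairwise}]
1) \emph{One scale.} Let $n$ be a large power of two and $k=n^8$. With the channels of Lemma \ref{lem:pair}, define
\begin{align}
m_n&:=\lceil kn^{-1/10}\rceil,&\cx_n&:=\big(\Psi_n^{[m_n]}\big)^{\otimes m_n'},\\
m_n'&:=\lceil n^{1/32}\rceil,&\cy_n&:=\big(\Phi_n^{[m'_n]}\big)^{\otimes m_n}.
\end{align}
Then $\cx_n$ is $m_n$-extendible, $\cy_n$ is $m'_n$-extendible, and $m_n\geq m_n'\to\infty$. Put $\eta_n:=2n^{-1/32}$. We claim that, if $n,n_1,\ldots,n_l$ are larger than a universal constant,
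\begin{align}
\Delta(\cx_n\otimes\cm)&\leq\eta_n+\Delta(\cm)\quad\text{for all $m_n$-extendible $\cm$},\label{eq:X}\\
\Delta(\cy_{n_1}\otimes\ldots\otimes\cy_{n_l})&\leq\eta_{n_1}+\ldots+\eta_{n_l},\label{eq:Y}\\
\Delta(\cx_n\otimes\cy_n)&\geq1.\label{eq:XY}
\end{align}

By Lemma \ref{lem:pair} and (\ref{eq:afw}) with trivial $R$, we have $\Delta(\Psi_n)\lesssim n^{-1/2}\log n$. So Lemma \ref{lem:monogamy} applies with $\delta=n^{-2/5}$, and $k^2\delta/m_n^2\leq n^{-1/5}$. For $m_n$-extendible $\cm$, every output of $\Psi_n\otimes\cm$ therefore satisfies $\|\omega_{BR}-\pi\otimes\omega_R\|_1\lesssim n^{-1/15}$. By (\ref{eq:afw}), $S(B|R)_\omega\geq\log k-n^{-1/16}$ for large $n$. Since $S(BR)=S(R)+S(B|R)$, we conclude with (\ref{eq:ports}) that
\[
\Delta(\Psi_n^{[m_n]}\otimes\cm)\leq n^{-1/16}+\Delta(\cm).
\]
The channel $\Psi_n^{[m_n]}\otimes\cm$ is again $m_n$-extendible. We may thus apply this bound $m_n'$ times, which gives (\ref{eq:X}).

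For (\ref{eq:Y}), remove all port selections by (\ref{eq:ports}) and apply Lemma \ref{lem:replica}. Each factor $\cy_n$ contributes $m_n\Gamma_{n^4}(\Phi_n)\lesssim n^{-1/10}$, which is less than $\eta_n$ for large $n$.

For (\ref{eq:XY}), let $\xi$ be an input that minimizes the output entropy of $\Psi_n\otimes\Phi_n$. For each $(i,j)\in[m_n']\times[m_n]$, place a copy of $\xi$ on port $j$ of the $i$-th factor of $\cx_n$ and port $i$ of the $j$-th factor of $\cy_n$. The labels of the selected ports are independent and uniform. Given the labels, the output is a product over the copies of $\xi$. Its entropy falls short of the maximum by at least one bit for each copy that has both of its ports selected. The expected number of such copies is one.

2) \emph{Many scales.} Choose large powers of two $n_1<\ldots<n_{r-1}$ with
\begin{align}\label{eq:scales}
m'_{n_{a+1}}\geq m_{n_a}\quad(1\leq a\leq r-2),\qquad\sum_{a=1}^{r-1}\eta_{n_a}\leq\frac\eps L.
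\end{align}
For $s\in[r]$ set
\begin{align}
\tilde\cz_s:=\Big(\bigotimes_{1\leq a<s}\cx_{n_a}\otimes\bigotimes_{s\leq a<r}\cy_{n_a}\Big)^{\otimes L}.
\end{align}
If $s<s'$, then $\tilde\cz_s$ contains $L$ factors $\cy_{n_s}$ and $\tilde\cz_{s'}$ contains $L$ factors $\cx_{n_s}$. Hence $\Delta(\tilde\cz_s\otimes\tilde\cz_{s'})\geq L$ by (\ref{eq:XY}).

To bound $\Delta(\tilde\cz_s^{\otimes l})$, remove the factors $\cx_{n_a}$ one at a time, in order of increasing $a$. When a factor $\cx_{n_a}$ is removed, each remaining factor is either some $\cx_{n_{a'}}$ with $a'\geq a$ or some $\cy_{n_{a'}}$ with $a'>a$. By (\ref{eq:scales}), all of these are $m_{n_a}$-extendible. This is the purpose of the port selection in $\cy_n$. So (\ref{eq:X}) applies at every step, and (\ref{eq:Y}) applies to what is left at the end. We obtain $\Delta(\tilde\cz_s^{\otimes l})\leq lL\sum_a\eta_{n_a}\leq l\eps$.

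3) \emph{From entropy to Holevo information.} We use the extension from \cite{shor}. Let $\cz_s$ be $\tilde\cz_s$ with an additional, measured input register that selects a Weyl operator to be applied to the output. Concavity and unitary invariance of the entropy give $\Delta(\cz_s^{\otimes l})\leq\Delta(\tilde\cz_s^{\otimes l})$. Independent, uniformly random Weyl operators make the average output maximally mixed, so $\chi(\cz_s\otimes\cz_{s'})\geq\Delta(\tilde\cz_s\otimes\tilde\cz_{s'})$.
\end{proof}

\subsection{Monogamy from weak collective measurements}
We measure the extensions of $R$ and apply the chain rule, as in the de Finetti theorems of Brand\~ao and Harrow \cite{brandao-harrow}. Our measurements, however, are weak and act on all $m$ extensions at once. The signal then grows with $m$, while the disturbance of a single extension does not. A related effect is exploited in shadow tomography \cite{aaronson-rothblum,sinha}.
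\begin{proof}[Proof of Lemma \ref{lem:monogamy}]
Put $c:=\|\omega_{BR}-\pi\otimes\omega_R\|_1$, $\vartheta:=(k^2\delta/m^2)^{1/3}$ and $c':=c-4\vartheta-\sqrt{2\delta}$. We have to show $c'\leq\vartheta$, and may assume $c'>0$.

1) \emph{The observables.} Choose a self-adjoint $O$ with $\|O\|\leq1$ and $\tr\{O(\omega_{BR}-\pi\otimes\omega_R)\}=c$. Let $K:=k^2-1$ and let $P_0=\eins,P_1,\ldots,P_K$ be the tensor products of Pauli matrices on $\cc^k$. Expand $O=\sum_{g=0}^KP_g\otimes X_g$. The $X_g$ are self-adjoint, and
\begin{align}\label{eq:sumsq}
\sum_{g=0}^KX_g^2=\frac1k\tr_B\{O^2\}\leq\eins.
\end{align}
From now on $g$ ranges over $[K]$. The operator $O':=O-\eins\otimes X_0$ satisfies $\|O'\|\leq2$ and $\tr\{O'\omega\}=c$.

Replace $\cm$ by its extension. This gives a state $\Omega_0$ on $BR_1\ldots R_m$ with marginal $\omega$ on each $BR_j$. Let $Y_g:=\sum_jX_g^{(j)}$. Then $H:=\sum_gP_g\otimes Y_g$ is the sum of $m$ copies of $O'$, one on each $BR_j$, and $\tr\{H\Omega_0\}=mc$.

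2) \emph{The measurement.} Let $T\in\nn$ and $\tau:=\sqrt{K\vartheta/T}$. We will let $T\to\infty$ with everything else fixed. All error terms below are uniform in the round and in the outcomes. In each of $T$ rounds, draw $g\in[K]$ uniformly and measure $R_1\ldots R_m$ with the Kraus operators
\[
V_{g,z}:=\frac1{\sqrt2}\big(\cos(\tau Y_g)+z\sin(\tau Y_g)\big),\qquad z=\pm1.
\]
They satisfy $\sum_zV_{g,z}^2=\eins$ and $\sum_zzV_{g,z}^2=\sin(2\tau Y_g)$. Let $Z_i$ be the pair $(g,z)$ of round $i$, and let $\Omega_i$ be the state conditioned on $Z^i=(Z_1,\ldots,Z_i)$.

The measurements commute with the action of $\Psi$. So the marginal $\Omega_{i,B}$ is always an output of $\Psi$, and $S(\Omega_{i,B})\geq\log k-\delta$. Consequently,
\begin{align}\label{eq:budget}
I(B:Z^T)\leq\delta\qquad\text{and}\qquad\|\Omega_{i,B}-\pi\|_1\leq\sqrt{2\delta}.
\end{align}

3) \emph{The disturbance.} Averaged over $z$, a round conjugates the state by $e^{i\tau Y_g}$ or by $e^{-i\tau Y_g}$, with equal probability. These unitaries are products over the systems $R_j$. In the Heisenberg picture, a round therefore acts on each copy of $O'$ by the same norm-contracting map
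\begin{align*}
\mathcal T(O')&=\frac1{2K}\sum_{g,\pm}e^{\pm i\tau X_g}O'e^{\mp i\tau X_g}=O'-\frac{\tau^2}{2K}\sum_g[X_g,[X_g,O']]+o(\tau^2).
\end{align*}
By (\ref{eq:sumsq}), the sum of double commutators has norm at most $4\|O'\|\leq8$. Telescoping gives $\|\mathcal T^i(O')-O'\|\leq4\vartheta+o(1)$ for all $i\leq T$. Hence
\begin{align}\label{eq:energy}
\E\tr\{H\Omega_i\}\geq m(c-4\vartheta)-o(1).
\end{align}

4) \emph{The information gain.} Write $\langle\cdot\rangle$ for expectations in $\Omega_i$, and let $v_g:=\langle P_g\otimes Y_g\rangle-\langle P_g\rangle\langle Y_g\rangle$. By (\ref{eq:budget}),
\[
\sum_g\langle P_g\rangle\langle Y_g\rangle=\sum_{j=1}^m\tr\{O((\Omega_{i,B}-\pi)\otimes\Omega_{i,R_j})\}\leq m\sqrt{2\delta}.
\]
Together with (\ref{eq:energy}), this gives $\E\sum_gv_g\geq mc'-o(1)$.

Fix $Z^i$ and the value of $g$ in round $i+1$, and consider the joint state of $B$ and the outcome $z$. In this state, the covariance of $P_g$ and $z$ is $2\tau v_g+o(\tau)$. Both observables have norm one, so the modulus of their covariance is at most the trace norm distance between the state and the product of its marginals. The inequalities of Pinsker and Jensen yield, for large $T$,
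\[
I(B:Z_{i+1}|Z^i)\geq\frac12\Big(\frac{2\tau}{K}\big(mc'-o(1)\big)\Big)^2.
\]
Sum over $i=0,\ldots,T-1$ and let $T\to\infty$. By the chain rule and (\ref{eq:budget}), $\delta\geq2\vartheta m^2c'^2/K$. Thus $c'^2\leq k^2\delta/(\vartheta m^2)=\vartheta^2$.
\end{proof}

\subsection{A bound that is stable under tensor products}
Bounding output purities by multiplicative operator norms is a known method, see for example \cite{montanaro}. We sharpen it by using several copies of the input, in the spirit of the symmetric extension hierarchy \cite{dps}.
\begin{proof}[Proof of Lemma \ref{lem:replica}]
Let $\Phi:=\Phi_1\otimes\ldots\otimes\Phi_l$ have output dimension $k$, let $W$ be its operator from Definition \ref{def:gamma}, and let $N$ be a common multiple of the $N_i$. For an input state $\rho$, put $X:=k\,\Phi^*(\Phi(\rho))\geq0$. This is the partial trace of $W(\eins\otimes\rho)$ over the second system. By $S(\sigma)\geq-\log\tr\{\sigma^2\}$ and Jensen's inequality,
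\begin{align*}
\log k-S(\Phi(\rho))&\leq\log\tr\{\rho X\}\leq\frac1N\log\tr\{\rho X^N\}\\
&=\frac1N\log\tr\{\rho^{\otimes(N+1)}W_{01}\cdots W_{0N}\}\leq\Gamma_N(\Phi).
\end{align*}
Since $W$ is the tensor product of the corresponding operators of the $\Phi_i$, we have $\Gamma_N(\Phi)=\sum_i\Gamma_N(\Phi_i)$. Splitting a product of $N$ factors into groups of $N_i$ shows $\Gamma_N(\Phi_i)\leq\Gamma_{N_i}(\Phi_i)$.
\end{proof}

\subsection{A pair of random channels}
This subsection contains the proof of Lemma \ref{lem:pair}. All Gaussian variables are centered, complex and circularly symmetric. A Ginibre matrix of size $e$ is an $e\times e$ matrix with independent Gaussian entries of variance $1/e$. For a random operator $X$ we write $\|X\|_{(p)}:=(\E\|X\|^p)^{1/p}$. We use the standard fact that an $e\times e'$ matrix with independent Gaussian entries of variance one has $\|\cdot\|_{(p)}\lesssim\sqrt e+\sqrt{e'}+\sqrt p$, see \cite[Theorem 4.4.5]{vershynin}.

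A \emph{flattening} of a family of operators is obtained by attaching a ket or a bra to each index and summing. Thus a family $(Z_x)$ has the two flattenings $\sum_x|x\rangle\otimes Z_x$ and $\sum_x\langle x|\otimes Z_x$. A family $(Z_{xy})$ has four, formed with $|x\rangle\langle y|$, $|y\rangle\langle x|$, $|x\rangle|y\rangle$ and $\langle x|\langle y|$. We write $\fl Z$ for the largest norm of a flattening. The next lemma uses the moment method of Haagerup and Thorbj{\o}rnsen \cite{ht} and Buchholz \cite{buchholz}.
\begin{lemma}\label{lem:wick}
Let $G_x,G_y'$ be independent Ginibre matrices of size $e$. Let $X$ be one of the sums
\[
\sum_xG_x\otimes Z_x,\qquad\sum_{x,y}G_x^*G_y'\otimes Z_{xy},\qquad\sum_{x,y}G_x^*\otimes G_y'\otimes Z_{xy},
\]
with deterministic, possibly rectangular coefficients. If the domain of $X$ has dimension at most $2^e$, then $\|X\|_{(2e)}\lesssim\fl Z$.
\end{lemma}
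\begin{proof}
Let $X_0$ be $G$, $G^*G'$ or $G^*\otimes G'$, respectively, for independent Ginibre matrices $G,G'$. Expand $\E\tr\{(X^*X)^e\}$ by Wick's formula. It becomes $\sum_\sigma a(\sigma)\tr\{Z(\sigma)\}$. Here $\sigma$ consists of one pairing of the $e$ factors $X$ with the $e$ factors $X^*$ for each of the one or two Gaussian families. The number $a(\sigma)$ is the contribution of $\sigma$ to $\E\tr\{(X_0^*X_0)^e\}$. It is nonnegative, because the entries of $X_0$ are polynomials with nonnegative coefficients in the Gaussian variables and their conjugates. The operator $Z(\sigma)$ is the alternating product of $2e$ coefficients $Z^*$ and $Z$, summed over all indices subject to equality of paired indices.

Introduce an auxiliary space for each pair of indices. Write the equality constraint as $\langle x|x'\rangle$, with the bra attached to the left and the ket to the right of the two factors. The sums over the indices of different factors then separate. This exhibits $Z(\sigma)$ as a product of $2e$ operators, each of which is a flattening of $Z$ or the adjoint of one, tensored with an identity. So $\|Z(\sigma)\|\leq\fl Z^{2e}$, and
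\[
\E\|X\|^{2e}\leq\E\tr\{(X^*X)^e\}\leq2^e\fl Z^{2e}\,\E\|X_0\|^{2e}.
\]
Finally, $\|X_0\|_{(2e)}\lesssim1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Set
\[
k=n^8,\qquad t=n^7,\qquad d=k^3,\qquad D=td.
\]
We will apply Lemma \ref{lem:wick} with $e=d$ and with $e=t$. All spaces that occur have $\log\dim\lesssim n^4\log n$, so its hypothesis holds for large $n$.

1) \emph{The channels.} Let $\alpha_i,\beta_i:\cc^d\to\cc^D$, $i\in[k]$, be independent matrices with independent Gaussian entries of variance $1/D$. On the spaces
\[
\hr:=(\cc^d\otimes\cc^D)\oplus(\cc^D\otimes\cc^d),\qquad\hr':=(\cc^D\otimes\cc^d)\oplus(\cc^d\otimes\cc^D)
\]
define $\ba_i:\hr\to\cc^D\otimes\cc^D$ and $\bb_i:\hr'\to\cc^d\otimes\cc^d$ by
\begin{align}
\ba_i(v\oplus v')&:=(\alpha_i\otimes\eins)v+(\eins\otimes\beta_i)v',\\
\bb_i(v\oplus v')&:=\sqrt t\,\big((\alpha_i^{\mathsf T}\otimes\eins)v+(\eins\otimes\beta_i^{\mathsf T})v'\big).
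\end{align}
The operators $A_{ij}:=\ba_i^*\ba_j-\delta_{ij}\eins$ and $B_{ij}:=\bb_i^*\bb_j-\delta_{ij}\eins$ have mean zero. Put
\[
J:=\frac1{\sqrt k}\sum_i|i\rangle\otimes\ba_i,\qquad J':=\frac1{\sqrt k}\sum_i|i\rangle\otimes\bb_i.
\]
Then $J^*J=\eins+A_0$ and $J'^*J'=\eins+B_0$, where $A_0:=\frac1k\sum_iA_{ii}$ and $B_0:=\frac1k\sum_iB_{ii}$. We will select a realization with $\|A_0\|,\|B_0\|\leq\frac12$. With $Q:=(\eins+A_0)^{-1/2}$ and $Q':=(\eins+B_0)^{-1/2}$, the maps $JQ$ and $J'Q'$ are then isometries. Let $\Phi$ and $\Psi$ be the channels that apply $JQ$ and $J'Q'$, respectively, and keep only the factor $\cc^k$. For every traceless $k\times k$ matrix $M$,
\begin{align}\label{eq:adjoints}
\Phi^*(M)=\frac1k\sum_{i,j}M_{ij}\,QA_{ij}Q,\qquad\Psi^*(M)=\frac1k\sum_{i,j}M_{ij}\,Q'B_{ij}Q'.
\end{align}

2) \emph{Sums with fixed coefficients.} Let $g$ denote the collection of all $\alpha_i,\beta_i$ and let $\tilde g$ be an independent copy. Then $g^\pm:=(g\pm\tilde g)/\sqrt2$ are two independent copies of $g$. We mark objects built from $\tilde g$ or $g^\pm$ accordingly, and write $\tilde\E$ for the expectation over $\tilde g$. We have
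\begin{align}\label{eq:decouple}
A_{ij}=2\,\tilde\E\big[(\ba_i^+)^*\ba_j^-\big],\qquad B_{ij}=2\,\tilde\E\big[(\bb_i^+)^*\bb_j^-\big].
\end{align}
For deterministic operators $Y_{ij}$, $i,j\in[k]$, put
\[
\hat Y:=\sum_{i,j}|j\rangle\langle i|\otimes Y_{ij},\qquad\|Y\|_{\mathrm{rc}}:=\max\Big\{\Big\|\sum_{i,j}Y_{ij}^*Y_{ij}\Big\|,\Big\|\sum_{i,j}Y_{ij}Y_{ij}^*\Big\|\Big\}^{1/2}.
\]
We claim that, on spaces of the size indicated above and for $\|M\|\leq1$,
\begin{align}
\E\Big\|\sum_{i,j}A_{ij}\otimes Y_{ij}\Big\|&\lesssim\|\hat Y\|+n^{-3}\|Y\|_{\mathrm{rc}},\label{eq:A}\\
\Big\|\frac1k\sum_{i,j}M_{ij}B_{ij}\Big\|_{(2d)}&\lesssim n^{-1/2}.\label{eq:B}
\end{align}
By (\ref{eq:decouple}) and Jensen's inequality, we may replace $A_{ij}$ by $(\ba_i^+)^*\ba_j^-$ and $B_{ij}$ by $(\bb_i^+)^*\bb_j^-$. These are $2\times2$ block operators, and we treat each block separately. Write $\alpha_i=t^{-1/2}\sum_{\mu\in[t]}G_{i\mu}\otimes|\mu\rangle$ with Ginibre matrices of size $d$, and likewise for $\beta_i$. Up to the order of tensor factors, the diagonal blocks are sums of the second kind in Lemma \ref{lem:wick} and the off-diagonal blocks are sums of the third kind, with $x=(i,\mu)$ and $y=(j,\mu')$. We omit identity factors from the coefficients.

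In (\ref{eq:A}), the coefficients are $t^{-1}\delta_{\mu\mu'}Y_{ij}$ on the diagonal and $t^{-1}|\mu'\rangle\langle\mu|\otimes Y_{ij}$ off the diagonal. Each flattening is a tensor product of a part in $\mu,\mu'$ and a part in $i,j$. In the order in which they were listed above, the four flattenings have norms at most
\[
t^{-1}\Big\|\sum_{i,j}|i\rangle\langle j|\otimes Y_{ij}\Big\|,\qquad\|\hat Y\|,\qquad t^{-1/2}\|Y\|_{\mathrm{rc}},\qquad t^{-1/2}\|Y\|_{\mathrm{rc}}.
\]
The Cauchy--Schwarz inequality gives $\|\sum_{i,j}|i\rangle\langle j|\otimes Y_{ij}\|\leq\sqrt k\,\|Y\|_{\mathrm{rc}}$. Since $t^{-1/2}\leq\sqrt k/t=n^{-3}$, this proves (\ref{eq:A}).

In (\ref{eq:B}), the coefficients are $k^{-1}M_{ij}|\mu\rangle\langle\mu'|$ in all blocks. Their flattenings have norms at most $t/k$, $1/k$, $\sqrt{t/k}$ and $\sqrt{t/k}$. This proves (\ref{eq:B}).

The unit ball of the $k\times k$ matrices has a $\frac12$-net with at most $5^{2k^2}\leq2^{2d}$ elements. Bounding the maximum over the net by the sum of the $2d$-th powers, and applying (\ref{eq:A}) to $Y_{ij}=\delta_{ij}/k$, we obtain
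\begin{align}\label{eq:first}
\E\sup_{\|M\|\leq1}\Big\|\frac1k\sum_{i,j}M_{ij}B_{ij}\Big\|\lesssim n^{-1/2},\qquad\E\|A_0\|\lesssim n^{-7}.
\end{align}

3) \emph{The same matrices on many systems.} For $N\leq n^4$ let $Y^N_{ij}:=\sum_{\nu=1}^NA_{ji}^{(\nu)}$, acting on $\hr^{\otimes N}$. We claim
\begin{align}\label{eq:Yhat}
\E\|\hat Y^N\|\lesssim N+n.
\end{align}
We have $\hat Y^N=R^*R-N\eins$, where $R$ is the column of the $N$ operators $\sum_i\langle i|\otimes\ba_i^{(\nu)}$. Split $R=R_\alpha+R_\beta$ into the parts containing the $\alpha_i$ and the $\beta_i$. By symmetry it suffices to show $\E\|R_\alpha\|^2\lesssim N+n$.

For $z\in[d]$ define $\ell_z:\hr\to\cc^D$ by $\ell_z(v\oplus v'):=(\langle z|\otimes\eins)v$, and let $\Lambda_z$ be the column of the $N$ operators $\ell_z^{(\nu)}$. The part of $\ba_i$ containing $\alpha_i$ is $\sum_z\alpha_i|z\rangle\otimes\ell_z$. The $D\times k$ matrices $\sum_i\alpha_i|z\rangle\langle i|$, $z\in[d]$, are independent and Gaussian. Since $D=td$ and $k=tn$, we can cut them into blocks of size $t$:
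\[
\sum_i\alpha_i|z\rangle\langle i|=d^{-1/2}\sum_{x\in[d],\,y\in[n]}G_{xyz}\otimes|x\rangle\langle y|,
\]
with independent Ginibre matrices $G_{xyz}$ of size $t$. After reordering the tensor factors in each of the $N$ summands of its range,
\[
R_\alpha=\sum_{x,y,z}G_{xyz}\otimes Z_{xyz},\qquad Z_{xyz}:=d^{-1/2}|x\rangle\langle y|\otimes\Lambda_z.
\]
The operator $\sum_z\ell_z^*\ell_z$ is a projection, so $\|\sum Z_{xyz}^*Z_{xyz}\|=\|\sum_z\Lambda_z^*\Lambda_z\|\leq N$. The $N\times N$ block operator $\sum_z\Lambda_z\Lambda_z^*$ has diagonal blocks $d\eins$. Its off-diagonal blocks are copies of $\sum_z\ell_z\otimes\ell_z^*$, a partial isometry that moves a factor $\cc^d$ from one system to another. So $\|\sum Z_{xyz}Z_{xyz}^*\|\leq\frac nd(d+N)\leq2n$. The first case of Lemma \ref{lem:wick}, with the triple $(x,y,z)$ as a single index, now proves (\ref{eq:Yhat}).

4) \emph{The replica sum.} Let $T_N:=\sum_{i,j}A_{ij}\otimes Y_{ij}^N$. This is the sum over $\nu\in[N]$ of the operator $T_1=\sum_{i,j}A_{ij}\otimes A_{ji}$ acting on the systems $0$ and $\nu$. We claim
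\begin{align}\label{eq:second}
\E\|T_1\|\lesssim n^2,\qquad\E\|T_{n^4}\|\lesssim n^4.
\end{align}
To apply (\ref{eq:A}) we must first make the two factors independent. We have $2A_{ij}^\pm=A_{ij}+\tilde A_{ij}\pm U_{ij}$ with $U_{ij}:=\ba_i^*\tilde\ba_j+\tilde\ba_i^*\ba_j$. Since $\tilde A_{ij}$ and all terms of odd degree in $\tilde g$ have mean zero,
\begin{align}\label{eq:four}
4\,\tilde\E[A_{ij}^+\otimes A_{ji}^-]=A_{ij}\otimes A_{ji}+\E[A_{ij}\otimes A_{ji}]-\tilde\E[U_{ij}\otimes U_{ji}].
\end{align}
Circular symmetry gives $\E[\ba_i\otimes\ba_j]=0$ for all $i,j$. Hence
\begin{align*}
\tilde\E[U_{ij}\otimes U_{ji}]={}&(\ba_i^*\otimes\eins)\,\E[\ba_j\otimes\ba_j^*]\,(\eins\otimes\ba_i)\\
&+(\eins\otimes\ba_j^*)\,\E[\ba_i^*\otimes\ba_i]\,(\ba_j\otimes\eins).
\end{align*}
The operators $\E[\alpha_j\otimes\alpha_j^*]$ and $\E[\beta_j\otimes\beta_j^*]$ equal $1/D$ times the flip from $\cc^d\otimes\cc^D$ to $\cc^D\otimes\cc^d$. So $\|\E[\ba_j\otimes\ba_j^*]\|\leq2/D$. As $\E\|\ba_i\|^2\lesssim1$, the last term of (\ref{eq:four}) has expected norm $\lesssim1/D$. Taking the full expectation of (\ref{eq:four}) gives $2\E[A_{ij}\otimes A_{ji}]=\E[U_{ij}\otimes U_{ji}]$, so the middle term has norm $\lesssim1/D$ as well.

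Now sum (\ref{eq:four}) over $i$, $j$ and the $N$ systems, and note $Nk^2/D\leq1$. Applying (\ref{eq:A}) to $g^+$, conditionally on $g^-$, we find
\begin{align}\label{eq:TN}
\E\|T_N\|\lesssim1+\E\|\hat Y^N\|+n^{-3}\,\E\|Y^N\|_{\mathrm{rc}}.
\end{align}
Since $(Y^N_{ij})^*=Y^N_{ji}$, the two sums in the definition of $\|Y^N\|_{\mathrm{rc}}$ coincide. For $N=1$ they equal the partial trace of $(\hat Y^1)^*\hat Y^1$ over $\cc^k$. Thus $\|Y^1\|_{\mathrm{rc}}\leq\sqrt k\,\|\hat Y^1\|$, and (\ref{eq:Yhat}) gives $\E\|Y^1\|_{\mathrm{rc}}\lesssim n^5$. With (\ref{eq:TN}), this proves the first bound in (\ref{eq:second}). For general $N$,
\[
\|Y^N\|_{\mathrm{rc}}^2=\Big\|\sum_{\nu,\nu'}\sum_{i,j}A_{ij}^{(\nu)}A_{ji}^{(\nu')}\Big\|\leq N\|Y^1\|_{\mathrm{rc}}^2+N^2\|T_1\|.
\]
So $\E\|Y^N\|_{\mathrm{rc}}\lesssim\sqrt N\,n^5+Nn$, which is $\lesssim n^7$ for $N=n^4$. Now (\ref{eq:Yhat}) and (\ref{eq:TN}) give the second bound in (\ref{eq:second}).

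5) \emph{Conclusion.} By Markov's inequality there is a realization in which each of the four random variables in (\ref{eq:first}) and (\ref{eq:second}) is at most five times its expectation. We may also assume $\alpha_1\otimes\beta_2\neq\alpha_2\otimes\beta_1$, which holds almost surely. Fix such a realization. For large $n$ it satisfies $\|A_0\|\leq\frac12$ and, by the case $M=\eins$, also $\|B_0\|\leq\frac12$. Let $\Psi_n:=\Psi$ and $\Phi_n:=\Phi$.

For the first statement of the lemma, let $\|M\|\leq1$. The traceless matrix $M':=M-k^{-1}\tr\{M\}\eins$ has norm at most two. By (\ref{eq:adjoints}),
\[
|\tr\{M(\Psi(\rho)-\pi)\}|=|\tr\{\rho\,\Psi^*(M')\}|\lesssim n^{-1/2}.
\]

For the second statement, let $N=n^4$ and write $W=\eins+w$. With the traceless matrices $E_{ij}:=|i\rangle\langle j|-k^{-1}\delta_{ij}\eins$ we have $F-k^{-1}\eins=\sum_{i,j}E_{ij}\otimes E_{ji}$. So (\ref{eq:adjoints}) gives
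\[
w=(Q\otimes Q)\Big(\frac1kT_1-A_0\otimes A_0\Big)(Q\otimes Q).
\]
Since $\|A_0\|,\|Q-\eins\|\lesssim n^{-7}$ and $\|T_1\|/k\lesssim n^{-6}$, it follows that $\|w\|\lesssim n^{-6}$ and $\|w-T_1/k\|\lesssim n^{-13}$. As $\|T_N\|\lesssim N$, we get $\|\sum_\nu w_{0\nu}\|\lesssim N/k$. For large $n$ we have $N\|w\|\leq1$. Expanding the product and using $e^x\leq1+x+x^2$ on $[0,1]$,
\[
\|W_{01}\cdots W_{0N}\|\leq1+\Big\|\sum_{\nu=1}^Nw_{0\nu}\Big\|+N^2\|w\|^2.
\]
Because $N\|w\|^2\lesssim n^{-8}=1/k$, this shows $\Gamma_N(\Phi)\lesssim1/k$.

For the third statement, define $\Sigma:\hr'\to\hr$ by $\Sigma(v\oplus v'):=v'\oplus(-v)$. Then
\begin{align}\label{eq:antisym}
\ba_i\,\Sigma\,\bb_j^{\mathsf T}=\sqrt t\,(\alpha_i\otimes\beta_j-\alpha_j\otimes\beta_i).
\end{align}
Write $\operatorname{vec}(X):=\sum_{x,y}X_{xy}|x\rangle|y\rangle$ for a matrix $X$. Up to the order of the tensor factors,
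\[
(J\otimes J')\operatorname{vec}(\Sigma)=\frac1k\sum_{i,j}|i\rangle|j\rangle\otimes\operatorname{vec}(\ba_i\Sigma\bb_j^{\mathsf T}).
\]
This vector is nonzero and lies in the range of the isometry $JQ\otimes J'Q'$. By (\ref{eq:antisym}) it is antisymmetric in the two factors $\cc^k$. So $\Phi\otimes\Psi$ has an output supported on the antisymmetric subspace of $\cc^k\otimes\cc^k$. This subspace has dimension less than $k^2/2$, and therefore $\Delta(\Psi\otimes\Phi)\geq1$.
\end{proof}

\end{document}
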